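# What Aggregated Optimization-Derived Learning Learns: A Sharp Threshold for Label Leakage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aggregated Hierarchical Optimization-Derived Learning (aHODL) inserts the gradient of the training loss into every layer. For the supervised squared loss this gradient contains the label, which is unavailable at test time. We determine what such training learns.

Assume a Euclidean metric, bounded labels, and either no latent coordinates or more latent coordinates than outputs. The least training risk over all non-expansive operators is then exactly $(1-g_K)_+^2$ times the Bayes risk, where the gain $g_K$ does not depend on the data. If $g_K<1$, solving for the label that the network reproduces turns every global minimizer into the Bayes estimator, although ordinary fixed-point inference can fail completely. With these latent coordinates, $g_K$ reaches $1$ at a finite depth, and from then on an operator that ignores its input has zero training risk. In the small-step limit this happens exactly when the total aggregation weight reaches $\tfrac32+\ln 2$, and no admissible learned metric lowers this threshold.

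At large depth the collapse also occurs for an augmented Lagrangian operator with one learned scalar and, on suitable data, for every non-scalar metric in dimension at least three.

## 1 Introduction

Optimization-Derived Learning builds a network by unrolling an iterative solver. Liu, Liu, Zeng, Zhang and Zhang [1] model the solver as a learned non-expansive operator and give two ways to train it. The simplified strategy, sHODL, iterates the operator. The aggregated strategy, aHODL, mixes each iteration with a gradient step on the training loss. Aggregation is what yields their approximation theorem when fixed points are not unique.

The loss in [1] is typically the squared distance to the ground truth. Every layer of aHODL then sees the label, so the trained network cannot be run on new data in the way it was trained. We ask:

> *What does minimizing the aHODL objective learn, and can the result be used without the label?*

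One might expect that the leak always makes the objective uninformative, or that non-expansiveness always prevents this. Both expectations are wrong, as Table 1 shows.

**Table 1.** Here $n$ is the state dimension, $d$ the label dimension, $G\succeq I$ the metric, $K$ the depth and $\mathcal R^*$ the Bayes risk. The other symbols are defined in Sections 2 and 3.

| Setting | Least training risk | Label-free decoding |
|---|---|---|
| $n=d$, $G=I$ | $q_K^2\mathcal R^*$ | Bayes optimal at every depth |
| $n\ge 2d+1$, $G=I$, bounded labels | $(1-g_K)_+^2\mathcal R^*$ | Bayes optimal exactly for $K<K^*$ |
| Any $n$ and $G$ | at least $(1-\gamma(\Lambda_K+3s))_+^2\mathcal R^*$ | stable if $\Lambda_K+3s<\frac32+\ln2$ |
| $n=d\ge3$, $G$ non-scalar, $K$ large | $0$ on some label segment | fails for some minimizer |

### 1.1 Related Works

Aggregation comes from bilevel descent aggregation [2] and sequential averaging [3]. The theory in [1, 2] concerns convergence of the training objective and its minimizers. Work on differentiating through fixed points [4] and through selected lower-level solutions [5] also concerns that objective. Our results do not contradict these theorems. Nor do they affect the vision experiments of [1], which use sHODL.

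The closest observation is due to Vicol et al. [6], who show that warm-started bilevel optimization can leak outer-level information into the inner variables. Labels also enter the forward dynamics in teacher forcing [7], where they can create shortcuts [8], in equilibrium propagation [9], and in the least-control principle [10]. We know of no earlier result that determines the optimal training risk of aHODL, a consistent decoder for it, or a threshold beyond which decoding is impossible.

Our excess-risk bound is a calibration inequality in the spirit of [11]. The energy argument follows dissipativity theory [12], and its extremal case is the maximum power transfer principle for circuits. Storing the layer index in a state coordinate is a standard device. We optimize over all non-expansive operators; see [13, 14] for approximation of this class by networks.

### 1.2 Our Contributions

- We give a label-free decoder for aHODL. In the two Euclidean settings of Table 1 we compute the least training risk and, when $g_K<1$, prove a sharp excess-risk bound (Theorem 3.1).
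- We identify $\frac32+\ln2$ as the small-step threshold for decodability. The safe side holds for every metric $G\succeq I$ and every convex $1$-smooth loss of the residual (Theorem 3.2).
- We show that ordinary inference fails even at the global optimum. For $n=d$, $G=I$, $K\ge2$ and posteriors of full support, the unique minimizer is a translation (Theorem 3.3).
- We show that either of two ingredients of [1] can cause exact collapse at large depth: Lagrange multipliers (Theorem 4.1) or a non-scalar metric (Theorem 4.2).

## 2 The Proposed Algorithmic Framework

### 2.1 The Supervised aHODL Paradigm

**Assumption 2.1.** The observation $b$ takes values in a standard Borel space. The label $x\in\mathbb R^d$ satisfies $\mathbb E|x|^2<\infty$, where $|\cdot|$ is the Euclidean norm.

Write $m(b)=\mathbb E[x\mid b]$ for the Bayes estimator and $\mathcal R^*=\mathbb E|x-m(b)|^2$ for its risk.

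The state $u$ lies in $\mathbb R^n$ with $n\ge d$. The output $Pu$ consists of its first $d$ coordinates. The remaining coordinates, such as multipliers or splitting variables, are *latent*. The loss is $\frac12|Pu-x|^2$.

**Assumption 2.2.** The metric satisfies $G\succeq I$. A *model* $D(u,b)$ is measurable in $b$ and non-expansive in $u$ for the norm $\|u\|_G=\langle u,Gu\rangle^{1/2}$.

Fix $\alpha,\mu,s\in(0,1)$. As in [1], put $T=(1-\alpha)I+\alpha D$ and $s_k=s/(k+1)$. We start at $u^0=0$ and use no projection, which is the unconstrained version described there. Set

$$
\beta=(1-\mu)\alpha,\qquad a_k=\mu s_k,\qquad \Lambda_K=\sum_{k=1}^K a_k,\qquad q_K=\prod_{k=1}^K(1-a_k).
$$

Note that $a_k/(1-\beta)<s_k<\frac12$. The aHODL iteration is

$$
u^k=(1-\beta)u^{k-1}+\beta D(u^{k-1},b)+a_kG^{-1}P^\top(x-Pu^{k-1}). \tag{1}
$$

Denote its output by $\Phi_b(x)=Pu^K$. Training minimizes

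$$
\mathcal R_K(D)=\mathbb E|\Phi_b(x)-x|^2 .
$$

We will often compare two labels $x\ne x'$ for the same $b$. Let $\xi=(x-x')/|x-x'|$ and $\delta_k=(u^k(x)-u^k(x'))/|x-x'|$. Then $\delta_0=0$ and

$$
\delta_k=(1-\beta)\delta_{k-1}+\beta\eta_k+a_kG^{-1}P^\top(\xi-P\delta_{k-1}),
\qquad \|\eta_k\|_G\le\|\delta_{k-1}\|_G, \tag{2}
$$

where $\eta_k$ is the normalized difference of the two values of $D$. The matrix $(1-\beta)I-a_kG^{-1}P^\top P$ has $G$-norm at most $1-\beta$. Hence $\|\delta_k\|_G\le\|\delta_{k-1}\|_G+a_k$, and $\Phi_b$ is $\Lambda_K$-Lipschitz.

### 2.2 Label-Free Solution Strategy

At test time we look for a label that the network reproduces, that is, a solution of $\Phi_b(\hat x)=\hat x$.

> **Algorithm 1 (self-labelled inference).** Given $b$ and a step $\lambda>0$, start at $x^0=0$. For $j=0,1,\dots$, run (1) with the label $x^j$ and set
> $$x^{j+1}=x^j-\lambda\big(x^j-\Phi_b(x^j)\big).$$

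**Proposition 2.1.** *Suppose that, for some $g\in[0,1)$,*

$$
\langle\Phi_b(x)-\Phi_b(x'),x-x'\rangle\le g|x-x'|^2\quad\text{for all }b,x,x'. \tag{3}
$$

*Then $\Phi_b$ has a unique fixed point $\hat x(b)$. Algorithm 1 with $\lambda=(1-g)/(1+\Lambda_K)^2$ converges to it linearly, and*

$$
(1-g)\,|\hat x(b)-x|\le|\Phi_b(x)-x|\qquad\text{for every }x. \tag{4}
$$

*Consequently, $(1-g)^2\mathcal R^*\le(1-g)^2\,\mathbb E|\hat x(b)-x|^2\le\mathcal R_K(D)$.*

*Proof.* The map $\Psi=I-\Phi_b$ is $(1-g)$-strongly monotone and $(1+\Lambda_K)$-Lipschitz. Thus $I-\lambda\Psi$ is a contraction. This gives existence, uniqueness and convergence, and $\hat x$ is measurable as a limit of measurable functions. Strong monotonicity at the pair $x,\hat x$ gives (4). The last statement follows because no function of $b$ has risk below $\mathcal R^*$. ∎

It remains to find the best constant in (3).

## 3 Theoretical Analysis

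### 3.1 Approximation Quality Analysis

Let $\Delta=\{\rho\in\mathbb C:|\rho-(1-\beta)|\le\beta\}$, and consider the planar system

$$
w_0=0,\qquad w_k=\rho_kw_{k-1}+a_k(1-\operatorname{Re}w_{k-1}),\qquad \rho_k\in\Delta. \tag{5}
$$

Define the *gain*

$$
g_K=\begin{cases}1-q_K,& n=d,\\[2pt] \max_{\rho_1,\dots,\rho_K\in\Delta}\operatorname{Re}w_K,& n>d.\end{cases}
$$

The choice $\rho_k\equiv1$ gives $w_K=1-q_K<1$. Since $\Delta^K$ is compact and connected, some choice of multipliers gives $\operatorname{Re}w_K=\min(g_K,1)$ when $n>d$.

**Theorem 3.1.** *Let $G=I$. Suppose that $n=d$, or that $n\ge2d+1$ and $|x|\le L$ almost surely.*

1. *The least training risk is attained, and*
$$\min_D\mathcal R_K(D)=(1-g_K)_+^2\,\mathcal R^*.$$
2. *If $g_K<1$, every model satisfies*
$$
\mathbb E|\hat x(b)-m(b)|^2\le\frac{\mathcal R_K(D)-\min\mathcal R_K}{(1-g_K)^2},
$$
*and the constant is sharp. In particular, every global minimizer decodes to the Bayes estimator.*
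3. *If $g_K\ge1$, a single model independent of $b$ has zero training risk for every distribution with $|x|\le L$. Any rule that predicts from this model and $b$ alone has excess risk at least $L^2$ for some such distribution.*

The proof uses two lemmas. The first bounds the influence of the label.

**Lemma 3.1.** *If $G=I$, every model satisfies (3) with $g=g_K$. If also $n=d$, then $|\delta_k|\le1-q_k$ for all $k$.*

*Proof.* For $n=d$, equation (2) gives $|\delta_k|\le(1-a_k)|\delta_{k-1}|+a_k$. Both claims follow by induction.

Let $n>d$. Let $y_k$ and $p_k$ be the components of $\delta_k$ and $\eta_k$ along the unit vector $P^\top\xi$. Let $z_k$ and $p_k'$ be the norms of their orthogonal components. The symmetric matrix $(1-\beta)I-a_kP^\top P$ has $P^\top\xi$ as an eigenvector and has norm at most $1-\beta$. Therefore

$$
y_k=(1-\beta-a_k)y_{k-1}+\beta p_k+a_k,\qquad z_k\le(1-\beta)z_{k-1}+\beta p_k'.
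$$

Define $\bar z_0=0$, $\bar z_k=(1-\beta)\bar z_{k-1}+\beta p_k'$ and $w_k=y_k+i\bar z_k$. Since $\bar z_k\ge z_k$,

$$
|p_k+ip_k'|=|\eta_k|\le|\delta_{k-1}|\le|w_{k-1}|.
$$

So $p_k+ip_k'=\zeta_kw_{k-1}$ for some $|\zeta_k|\le1$. Then $w_k$ solves (5) with $\rho_k=1-\beta+\beta\zeta_k$. Hence $y_K\le g_K$, which is (3). ∎

The second lemma lets one operator act differently at different layers.

**Lemma 3.2.** *Let $B_1,\dots,B_K:\mathbb R^N\to\mathbb R^N$ be non-expansive, with $|B_k|\le R$. Let $t_0,\dots,t_{K-1}\in\mathbb R$ have mutual distances at least $\pi R$, and let $M\in\mathbb R$. Put $\chi(t)=\cos(t/R)$ for $|t|\le\pi R/2$, and $\chi(t)=0$ otherwise. Then*

$$
D(w,t)=\Big(\sum_{k=1}^K\chi(t-t_{k-1})B_k(w),\ M\Big) \tag{6}
$$

*is non-expansive, and $D(w,t_{k-1})=(B_k(w),M)$.*

*Proof.* The map is Lipschitz, and at most one summand is nonzero at each point. Where the $k$-th summand is nonzero, put $\theta=(t-t_{k-1})/R$. At almost every such point, the derivative in the direction $(\dot w,\dot t)$ has norm at most

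$$
|\cos\theta|\,|\dot w|+|\sin\theta|\,|\dot t|\le(|\dot w|^2+\dot t^2)^{1/2}.
$$

Elsewhere the derivative vanishes almost everywhere. ∎

*Proof of Theorem 3.1.* Put $g=\min(g_K,1)$. Let $\tilde m(b)$ be any square-integrable predictor, bounded by $L$ in the latent case. We construct a model with

$$
\Phi_b(x)=gx+(1-g)\tilde m(b), \tag{7}
$$

for all $x$ when $n=d$, and for $|x|\le L$ otherwise.

For $n=d$, take

$$
D(u,b)=u+\frac{\tilde m(b)}{\beta K^\sharp},\qquad K^\sharp=\sum_{k=1}^K\frac1{q_k}. \tag{8}
$$

Dividing (1) by $q_k$ and summing over $k$ gives (7).

For $n\ge2d+1$, choose multipliers in (5) with $\operatorname{Re}w_K=g$, and put $\zeta_k=(\rho_k-1+\beta)/\beta$. Write the state as $(w,t)\in\mathbb C^d\times\mathbb R$, with output $\operatorname{Re}w$. Any further coordinates are sent to zero. Define

$$
B_k(w)=\operatorname{Proj}_R(\zeta_kw+v_k),\qquad v_1=\dots=v_{K-1}=0,\qquad v_K=\frac{1-g}{\beta}\,\tilde m(b).
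$$

Here $\operatorname{Proj}_R$ is the projection onto the ball of radius $R=L(\max_k|w_k|+1/\beta)$.

Under (1) and (6), the last coordinate follows $t_k=M(1-(1-\beta)^k)$. For large $M$, the numbers $t_0,\dots,t_{K-1},M$ have mutual distances at least $\pi R$, so Lemma 3.2 applies. For $|x|\le L$ the projections are inactive along the trajectory. The first block of $u^k$ is then $w_kx$ for $k<K$, and it is $w_Kx+(1-g)\tilde m(b)$ for $k=K$. This proves (7).

The model (7) has training risk $(1-g)^2\,\mathbb E|\tilde m(b)-x|^2$. Taking $\tilde m=m$ gives the upper bound in part 1. Lemma 3.1 and Proposition 2.1 give the lower bound.

For part 2, combine Proposition 2.1 with the identity

$$
\mathbb E|\hat x-m|^2=\mathbb E|\hat x-x|^2-\mathcal R^*.
$$

The model (7) decodes to $\tilde m$, so it gives equality for every $\tilde m$.

For part 3, $g=1$ gives $v_K=0$. The model is then independent of $b$ and of the distribution. Take $b$ constant, and take $x$ equal to $L\mathbf e_1$ or to $-L\mathbf e_1$ deterministically. Both distributions have Bayes risk zero. Any single prediction has squared error at least $L^2$ for one of them. ∎

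### 3.2 Threshold Analysis

Without latent coordinates, $g_K=1-q_K$ never reaches $1$. With them, the operator can store what it receives from the label.

To see the mechanism, consider (5) for small steps. When the output is $y$, the squared norm of the state grows at rate at most $2y(1-y)$ per unit of aggregation weight. This rate is largest at $y=\frac12$. It takes weight $\ln2$ to reach that level. The operator can then hold the output at $\frac12$ and rotate the surplus into the latent coordinate. A further weight $\frac32$ raises the squared norm from $\frac14$ to $1$, and a final rotation returns everything to the output.

Accordingly, define

$$
\gamma(\tau)=\begin{cases}1-e^{-\tau},&0\le\tau\le\ln2,\\[2pt] \sqrt{\tfrac14+\tfrac12(\tau-\ln2)},&\tau\ge\ln2,\end{cases}
\qquad \Lambda^*=\tfrac32+\ln2 .
$$

Then $\gamma(\Lambda^*)=1$.

**Theorem 3.2.**

1. *For every $n\ge d$, every $G\succeq I$ and every model, $\Phi_b$ is $\gamma(\Lambda_K+3s)$-Lipschitz. This remains true if the aggregated gradient is that of $\psi(Pu-x)$, where $\psi$ is convex with $1$-Lipschitz gradient.*
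2. *Let $n>d$, and fix $\alpha,\mu$. If $s\to0$ and $\Lambda_K\to\Lambda\in(0,\infty)$, then $g_K\to\gamma(\Lambda)$.*
3. *Let $n>d$. There is a finite depth $K^*$ such that $g_K\ge1$ if and only if $K\ge K^*$. For fixed $\alpha,\mu$,*
$$
\lim_{s\to0}\ \mu s\ln K^*=\tfrac32+\ln2 .
$$

The next lemma supplies the lower bound. We state it in a form that is reused in Section 4. Identify $\mathbb C$ with the Euclidean plane.

**Lemma 3.3.** *Let $H$ be a symmetric real-linear map on $\mathbb C$, and let $\vartheta$ be a $C^1$ function with compact support in $(0,\Lambda)$. Let $r$ be positive on $(0,\Lambda]$ and solve*

$$
r'=\big\langle e^{i\vartheta},\,H(1-re^{i\vartheta})\big\rangle. \tag{9}
$$

*Assume that $r(0)>0$ or that $H(1)$ is real. Consider the recursion*

$$
w_k=\rho_kw_{k-1}+a_kH(1-w_{k-1}) \tag{10}
$$

*over a block of steps. Suppose the largest step tends to $0$, the sum of the steps tends to $\Lambda$, and the initial value tends to $r(0)$. Then the multipliers $\rho_k\in\Delta$ can be chosen so that the final value tends to $r(\Lambda)$.*

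*Proof.* The curve $w=re^{i\vartheta}$ solves

$$
w'=i\nu w+H(1-w),\qquad \nu=\vartheta'-\langle ie^{i\vartheta},H(1-w)\rangle/r .
$$

The function $\nu$ is continuous on $[0,\Lambda]$; if $H(1)$ is real, it vanishes near $0$. Extend it continuously beyond $\Lambda$.

Let $\nu_k$ be its value at the weight accumulated before step $k$, and put

$$
\rho_k=1+i\nu_ka_k-\nu_k^2a_k^2/\beta .
$$

Then $|\rho_k-1+\beta|^2=\beta^2-\nu_k^2a_k^2+\nu_k^4a_k^4/\beta^2$. So $\rho_k\in\Delta$ whenever $|\nu_k|a_k\le\beta$. With this choice, (10) is Euler's scheme for the linear equation above, up to $O(a_k^2)$ per step. It therefore converges. ∎

Equation (9) is linear in $r$, with coefficients that are Lipschitz in $\vartheta$. Hence $r(\Lambda)$ depends continuously on $\vartheta$ in $L^1$.

*Proof of Theorem 3.2.* **Part 1.** For a general $\psi$, the vector $\xi-P\delta_{k-1}$ in (2) is replaced by a normalized difference of gradients $f$. The Baillon–Haddad theorem [15] states that a $1$-Lipschitz gradient of a convex function is $1$-cocoercive. Thus

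$$
\langle f,\xi-P\delta_{k-1}\rangle\ge|f|^2 .
$$

Put $r_k=\|\delta_k\|_G$, $\theta=|f|$ and $\sigma_k=a_k/(1-\beta)$. Since $|P\delta_{k-1}|\le r_{k-1}$ and $|\xi|=1$,

$$
\langle f,P\delta_{k-1}\rangle\le\min(r_{k-1}\theta,\ \theta-\theta^2).
$$

Now $\delta_k=\beta\eta_k+(1-\beta)(\delta_{k-1}+\sigma_kG^{-1}P^\top f)$. Convexity of the squared norm and $G^{-1}\preceq I$ give

$$
r_k^2\le r_{k-1}^2+a_k\big[2\min(r_{k-1}\theta,\ \theta-\theta^2)+\sigma_k\theta^2\big].
$$

Let $\phi(r)=r(1-r)$ for $r\le\frac12$, and $\phi(r)=\frac14$ for $r\ge\frac12$. This function is nondecreasing, and $\min(r\theta,\theta-\theta^2)\le\phi(r)$ for all $\theta\ge0$.

For $\theta\le1$, the bracket is therefore at most $2\phi(r_{k-1})+\sigma_k$. For $\theta>1$, it is at most $2\theta-2\theta^2+\sigma_k\theta^2\le\sigma_k$. In both cases,

$$
r_k^2\le r_{k-1}^2+2a_k\phi(r_{k-1})+a_k\sigma_k. \tag{11}
$$

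We have $(\gamma^2)'=2\phi(\gamma)$, so $\gamma^2$ is convex. Also $\phi(\gamma(\tau))\ge s/4$ for $\tau\ge s$. Define

$$
\tau_0=s,\qquad \tau_k=\tau_{k-1}+a_k+2a_k\sigma_k/s .
$$

Convexity gives

$$
\gamma(\tau_k)^2\ge\gamma(\tau_{k-1})^2+2a_k\phi(\gamma(\tau_{k-1}))+a_k\sigma_k .
$$

Comparing with (11), induction yields $r_k\le\gamma(\tau_k)$. Finally, $\sum_k a_k\sigma_k\le\sum_k s_k^2<s^2$, so $\tau_K\le\Lambda_K+3s$.

**Part 2.** System (5) is an instance of (2) with $d=1$ and $n=2$. The proof of part 1 therefore gives $g_K\le\gamma(\Lambda_K+3s)$.

For the reverse bound, take $H(w)=\operatorname{Re}w$ and $r(0)=0$. Equation (9) becomes

$$
r'=\cos\vartheta\,(1-r\cos\vartheta).
$$

For $\vartheta(\tau)=\arccos\min\{1,1/(2\gamma(\tau))\}$, its solution is $r=\gamma$. Approximate this angle in $L^1$ by $C^1$ functions with compact support in $(0,\Lambda)$ and values in $[0,\pi/2)$. The corresponding solutions are positive on $(0,\Lambda]$, and their endpoints tend to $\gamma(\Lambda)$. Lemma 3.3 gives $\liminf g_K\ge\gamma(\Lambda)$.

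**Part 3.** If $g_K\ge1$, choose multipliers with $\operatorname{Re}w_K=1$. Continuing with $\rho_k=1$ keeps the real part equal to $1$. So $g_{K'}\ge1$ for every $K'\ge K$.

Theorem 4.1 below, whose proof is independent of this theorem, gives a model with $G=I$ and $\Phi_b(x)=x$ for large $K$. By Lemma 3.1, $g_K\ge1$ for such $K$. Thus $K^*$ is finite.

Since $\Lambda_K=\mu s(\ln K+O(1))$, the limit follows by applying part 2 to $K=\lfloor e^{\Lambda/(\mu s)}\rfloor$, first with $\Lambda<\Lambda^*$ and then with $\Lambda>\Lambda^*$. ∎

**Learned metrics.** Suppose $n\ge2d+1$, the labels are bounded, and $\Lambda_K+3s<\Lambda^*$. Let training range over all models and over any family of metrics $G\succeq I$ that contains $I$. By Proposition 2.1 and Theorems 3.1 and 3.2, every global minimizer satisfies

$$
\mathbb E|\hat x(b)-x|^2\le\Big(\frac{1-g_K}{1-\gamma(\Lambda_K+3s)}\Big)^2\mathcal R^* .
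$$

The factor tends to $1$ as $s\to0$ and $\Lambda_K\to\Lambda<\Lambda^*$.

At the depth $K=25$ used in [1], the condition $\Lambda_K+3s<\Lambda^*$ holds whenever $s\le\frac13$. The approximation theorem of [1], however, concerns $K\to\infty$ at fixed $s$. That regime lies beyond the threshold.

### 3.3 Inference without Aggregation (sHODL)

The obvious way to deploy a trained model is to drop the label term and iterate $T$. This can fail even when Algorithm 1 succeeds. For example, the latent minimizer built in Theorem 3.1 has the unique fixed point $(0,M)$, whose output is zero for every $b$. Without latent coordinates, the failure can be forced on every minimizer.

**Theorem 3.3.** *Let $n=d$, $G=I$ and $K\ge2$. Suppose the conditional law of $x$ given $b$ has full support almost surely.*

1. *Up to null sets of observations, the unique minimizer is the translation (8) with $\tilde m=m$. Its label-free iterates are*
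$$
T^j(0)=\frac{j}{(1-\mu)K^\sharp}\,m(b),
$$
*where $K^\sharp\asymp K^{1+\mu s}$ as $K\to\infty$ for fixed $\mu,s$.*
2. *If $\mathcal R_K(D_j)\to\min\mathcal R_K$, then $\operatorname{dist}(0,\operatorname{Fix}D_j(\cdot,b))\to\infty$ in probability on the event $\{m(b)\ne0\}$. The distance to an empty set is taken to be infinite.*

So at the training depth the optimal model produces only a fraction of order $K^{-\mu s}$ of the Bayes estimate. At infinite depth it diverges whenever $m(b)\ne0$.

*Proof.* Fix $b$. By (4), the conditional training risk is at least $q_K^2\,\mathbb E[|x-m|^2\mid b]$. Equality forces $\hat x=m$ and $|x-\Phi_b(x)|=q_K|x-m|$ almost surely. By continuity and full support, the latter holds for every $x$.

Take $x'=m$ in (2). Then $|\xi-\delta_K|=q_K$. Together with Lemma 3.1, this forces $|\delta_K|=1-q_K$. A strict inequality $|\delta_k|<1-q_k$ would persist to step $K$, so equality holds at every step.

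Now $\delta_1=a_1\xi$ and

$$
\delta_2=\beta\eta_2+\big((1-\beta-a_2)a_1+a_2\big)\xi,\qquad |\eta_2|\le a_1 .
$$

Equality in the triangle inequality gives $\eta_2=\delta_1$. In other words,

$$
D(u^1(x),b)-D(u^1(m),b)=u^1(x)-u^1(m).
$$

The map $x\mapsto u^1(x)=\beta D(0,b)+a_1x$ is onto, so $D(\cdot,b)$ is a translation. The condition $\hat x=m$ identifies it as (8). The formula for $T^j(0)$ follows, and $q_k\asymp k^{-\mu s}$ gives the order of $K^\sharp$.

For part 2, the conditional excess risks are nonnegative and tend to zero in $L^1$. Every subsequence therefore has a further subsequence along which they tend to zero for almost every $b$. Fix such a $b$ with $m(b)\ne0$.

Suppose that infinitely many of these operators have fixed points in a bounded set. By Arzelà–Ascoli, a subsequence converges locally uniformly to a non-expansive operator with a fixed point. By Fatou's lemma, the limit minimizes the conditional risk. It is therefore a nonzero translation, which has no fixed point. This is a contradiction. ∎

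## 4 Applications

We now show that two standard components of HODL can each produce exact label reproduction.

### 4.1 Application to the Augmented Lagrangian Operator

Take the augmented Lagrangian operator of [1, Table 2] with zero objective, unit penalty, identity metric and the constraint $\omega(y-z)=0$. Here $y,z\in\mathbb R^d$, and $\omega\ge0$ is the only learned parameter. This is the proximal method of multipliers [16]. On the state $(y,z,\lambda)$, with output $y$, it reads

$$
D_\omega=(I+\omega S)^{-1},\qquad S(y,z,\lambda)=(\lambda,-\lambda,z-y).
$$

The matrix $S$ is skew-symmetric, so $D_\omega$ is non-expansive. It is linear and does not depend on $b$.

**Theorem 4.1.** *Fix $\alpha,\mu,s\in(0,1)$. For every sufficiently large $K$, there is $\omega_K>0$, with $\omega_K=O(1/K)$, such that $D_{\omega_K}$ satisfies $\Phi_b(x)=x$ for all $x\in\mathbb R^d$.*

*Proof.* The iteration is linear and acts coordinatewise. So $\Phi_b(x)=h_K(\omega)x$, where $h_K$ is continuous and $h_K(0)=1-q_K<1$. It suffices to find $c>0$ such that $h_K(c/(\beta K))>1$ for all large $K$.

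Take $d=1$, $x=1$ and $\omega=c/(\beta K)$. Put $E_k=(1,1,0)-u^k=(e_k,f_k,l_k)$. Since $S(1,1,0)=0$,

$$
E_k=\big((1-\beta)I-a_k\mathbf e_1\mathbf e_1^\top+\beta D_\omega\big)E_{k-1}.
$$

This matrix has norm at most $1$, so $|E_k|\le\sqrt2$. Expanding $D_\omega$ gives, uniformly for $k\le K$,

$$
\begin{aligned}
e_k&=q_k-\frac cK\sum_{j=1}^k\frac{q_k}{q_j}\,l_{j-1}+O(K^{-1}),\\
f_k&=f_{k-1}+\frac cK\,l_{k-1}+O(K^{-2}),\\
l_k&=l_{k-1}+\frac cK\,(e_{k-1}-f_{k-1})+O(K^{-2}).
\end{aligned}
$$

In the time variable $\tau=ck/K$, the interpolants of $f_k$ and $l_k$ are equi-Lipschitz. Put $a=\mu s$. For $j\le k$ we have $q_k/q_j\le1$. Moreover, $q_k\to0$ and $q_k/q_j\to(\sigma/\tau)^a$ when $cj/K\to\sigma>0$ and $ck/K\to\tau$.

By Arzelà–Ascoli and dominated convergence, every subsequential limit solves

$$
e(\tau)=-\int_0^\tau\Big(\frac\sigma\tau\Big)^a l(\sigma)\,d\sigma,\qquad
f(\tau)=1+\int_0^\tau l,\qquad
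l(\tau)=\int_0^\tau(e-f).
$$

This linear Volterra system has bounded kernels. It therefore has a unique locally bounded solution on $[0,\infty)$, which does not depend on $c$. Hence $h_K(c/(\beta K))\to1-e(c)$.

It remains to show that $e$ takes a negative value. We have $e(\tau)=O(\tau^2)$ near zero, and $E=(e,f,l)$ satisfies

$$
E'=-SE-\frac{a\,e}{\tau}\,\mathbf e_1,\qquad E(0)=\mathbf e_2 .
$$

The eigenvalues of $S$ are $0$ and $\pm i\sqrt2$, and its kernel is spanned by $(1,1,0)$. Variation of constants gives

$$
e(\tau)=\frac{1-\cos(\sqrt2\,\tau)}2-a\int_0^\tau\frac{1+\cos(\sqrt2(\tau-\sigma))}2\,\frac{e(\sigma)}\sigma\,d\sigma. \tag{12}
$$

Suppose $e\ge0$ on $[0,\sqrt2\pi]$. At $\tau=\sqrt2\pi$ the first term vanishes, so the integral must vanish as well. Its kernel is positive almost everywhere, so $e\equiv0$ on the interval. This contradicts (12) at $\tau=\pi/\sqrt2$. Thus $e(c)<0$ for some $c>0$. ∎

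Any model class containing these operators has zero least training risk at large depth, on every dataset. Yet ordinary inference with them, started at zero, always returns zero.

### 4.2 Application to Non-Scalar Metrics

The proximal gradient operators of [1] have no latent coordinates, but they carry a learned metric. The next result shows that scalar metrics are the only ones that prevent collapse at all depths.

**Theorem 4.2.** *Let $n=d\ge3$, and fix $G\succeq I$ and $\alpha,\mu,s\in(0,1)$.*

1. *If $G$ is a multiple of $I$, then at every depth and for every model, $\Phi_b$ has exactly one fixed point.*
2. *Otherwise, for every sufficiently large $K$, there are a model independent of $b$ and a nondegenerate segment of labels on which $\Phi_b(x)=x$.*

*Proof.* A scalar metric only rescales $s$, so part 1 follows from Lemma 3.1 and Proposition 2.1.

For part 2, multiply states and labels by $G^{1/2}$. Models become non-expansive in the Euclidean norm, and the label term of (1) becomes $a_kH(x-u^{k-1})$ with $H=G^{-1}$. Choose orthonormal eigenvectors $\mathbf e_1,\mathbf e_2,\mathbf e_3$ of $H$, with eigenvalues $h_1\ne h_2$ and $h_3$. Identify the plane spanned by the first two with $\mathbb C$, so that $(\mathbf e_1+\mathbf e_2)/\sqrt2$ corresponds to $1$.

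*Step 1: system (10) can reach $1$ exactly from $w_0=0$.* The function

$$
\vartheta\longmapsto\langle e^{i\vartheta},H(1-e^{i\vartheta})\rangle
$$

vanishes at $0$, where its derivative has absolute value $|h_1-h_2|/2>0$. It is therefore positive at some angle. Start (9) at $r(0)=1$ and hold this angle for a short time $\Lambda$. The endpoint $r_1=r(\Lambda)$ then lies in $(1,1/(1-\beta))$. By $L^1$ approximation, the same holds for some $C^1$ angle with compact support in $(0,\Lambda)$.

Run (10) with $\rho_k=1$ up to step $k_0$. Since $H\succ0$ and $\sum_k a_k=\infty$, we have $w_{k_0}\to1$ as $k_0\to\infty$. Lemma 3.3 then brings $w_{k_1}$ arbitrarily close to $r_1$ at a later step $k_1$, provided $k_0$ is large.

The number $1/r_1$ is interior to $\Delta$. So, for large $k_0$,

$$
\rho_{k_1+1}=\frac{1-a_{k_1+1}H(1-w_{k_1})}{w_{k_1}}\in\Delta .
$$

This choice gives $w_{k_1+1}=1$. Taking $\rho_k=1$ afterwards gives $w_K=1$ for every $K>k_1$.

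*Step 2: realization by one operator.* Consider the labels $(\theta,t^\circ)\in\mathbb C\times\mathbb R\mathbf e_3$, with $\theta\in[-1,1]$ real and $t^\circ>0$ fixed. Use (6) with

$$
B_k(w)=\operatorname{Proj}_R(\zeta_kw),\qquad \zeta_k=(\rho_k-1+\beta)/\beta,\qquad R=\max_k|w_k|,
$$

and send all other coordinates to zero. The third coordinate $t_k$ of the trajectory satisfies, with $c_k=t_k-t^\circ$,

$$
c_0=-t^\circ,\qquad c_k=(1-\beta-a_kh_3)\,c_{k-1}+\beta(M-t^\circ).
$$

The factors $1-\beta-a_kh_3$ lie in $(0,1)$. Hence a unique $M>t^\circ$ gives $c_K=0$. A nonnegative $c_k$ would make all later terms positive, so $c_0,\dots,c_{K-1}$ are negative. The recursion then shows that they are strictly increasing.

All these numbers are proportional to $t^\circ$. For large $t^\circ$, the values $t_0,\dots,t_{K-1}$ are therefore spaced as Lemma 3.2 requires. The resulting trajectory is $u^k=(\theta w_k,t_k)$, and $u^K=(\theta,t^\circ)$ is the label. ∎

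## 5 Conclusions

Supervised aHODL trains a map from labels to outputs, and the prediction it learns is the fixed point of that map. In the Euclidean settings of Theorem 3.1, this prediction is Bayes optimal at every global minimizer as long as $g_K<1$. With enough latent coordinates, the guarantee ends at a finite depth. In the small-step limit, it ends at total aggregation weight $\frac32+\ln2$.

These results concern risks and their global minimizers, and they do not say which minimizer a training algorithm selects. The exact least risk remains open for $d<n\le2d$ and for general metrics. Attaining the sharp threshold uses a nonlinear operator with a layer counter. Theorem 4.1 shows that linear operators also collapse, but we have not determined their threshold.
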